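\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ep}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\mA}{\mathcal{A}}
\newcommand{\mM}{\mathcal{M}}
\newcommand{\mC}{\mathcal{C}}
\newcommand{\mfB}{\mathfrak{B}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}
\allowdisplaybreaks

\title{A Short Proof of the Generalization Bound\\ for Deep Networks near Population Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
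\maketitle

\begin{abstract}
Imaizumi and Schmidt-Hieber bound the generalization gap of a deep network whose training stagnates near the minima of the population risk. Their bound involves spectral norms in place of the number of parameters, and its proof builds sample-dependent covers layer by layer. We give a short proof that avoids this construction. Each weight matrix is encoded on its own, without reference to the sample, by row indices and signs of Gaussian projections. Two second moment computations and a telescoping sum then give the bound, with explicit constants and for every radius of the neighborhoods. The only quoted result is the bounded differences inequality. We also settle the accompanying theorem on the stagnation probability. As stated it has a one-line proof, and we show that its lower threshold on the radius cannot be reduced to admit neighborhoods that omit an interior point of the parameter space.
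\end{abstract}

\section{Introduction}

Let $f(\cdot;\mA)$ be a neural network with weight matrices $\mA=(A_1,\dots,A_L)$, ranging over a parameter space $\Theta\subset\R^D$. Given $n$ i.i.d.\ observations, write $R_n$ for the empirical risk and $R$ for its expectation. The object of this article is the \textit{generalization gap}
\begin{align*}
R(\hat\mA)-R_n(\hat\mA)
\end{align*}
of the output $\hat\mA$ of stochastic gradient descent (SGD) with Gaussian noise. We give an elementary proof of the bound on this gap due to Imaizumi and Schmidt-Hieber \cite{IS}.

\subsection{Background}

Let $\mfB_{K,\delta}$ be the union of the $\delta$-neighborhoods of $K$ minima of $R$, each of dimension at most $d$. Suppose that SGD stagnates in this set with probability at least $p^*$. Theorem~6 of \cite{IS} states that, with probability at least $p^*-\varepsilon$,
\begin{align}
R(\hat\mA)-R_n(\hat\mA)\le C\,\frac{\sqrt{d(1+\log K)}+SL\delta\log^{1/2}(\bar h)\log n}{\sqrt n}+3B\sqrt{\frac{\log(1/\varepsilon)}{2n}}.\label{eq:IS}
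\end{align}
Here $\bar h$ is the maximum width, $S$ is the largest product of spectral norms on $\mfB_{K,\delta}$, and $B$ bounds the network output. The constant $C$ depends on the minima, the input dimension and $B$. Theorem~4 of \cite{IS} supplies a lower bound for $p^*$ when $\delta$ exceeds a threshold.

The proof of \eqref{eq:IS} follows Bartlett, Foster and Telgarsky \cite{BFT}. Symmetrization, the contraction inequality and Dudley's integral reduce the problem to covering the network outputs on the sample. A single layer is covered by Maurey's lemma, with a dictionary formed from the inputs that this layer receives on the sample. These inputs depend on the earlier layers. One therefore needs a new cover of each layer for every element of the cover constructed so far. Finally, these nested covers are combined with a cover of the minima.

\subsection{Summary of Results}

The main result is a uniform bound that makes no reference to the training algorithm.

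\begin{theorem}[Informal Statement of Theorem \ref{thm:gen} and Corollary \ref{cor:IS}]
For every $\delta>0$, a bound of the form \eqref{eq:IS} holds simultaneously for all parameters in $\mfB_{K,\delta}$. It implies Theorem~6 of \cite{IS}.
\end{theorem}

The proof has three steps. (I) We encode the displacement of a weight matrix from a minimum by repeatedly drawing a row and recording the sign of its inner product with a Gaussian vector. The mean squared error is small at \emph{every} input vector. (II) Consequently, all layers can be encoded independently, before the sample is seen, and their errors obey a scalar recursion. (III) The encoded networks form finite sets that are independent of the sample. An exponential moment bound and a telescoping sum therefore control $R-R_n$ directly.

The nested covers, the matrix covering lemma, symmetrization and the contraction inequality are all dispensed with. The whole proof of Theorem \ref{thm:gen} is contained in Sections \ref{sec:compression} and \ref{sec:chain}.

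For completeness, we also treat the probability $p^*$.

\begin{theorem}[Informal Statement of Theorem \ref{thm:stag}]
Theorem~4 of \cite{IS} holds with $p^*=1$ if its threshold for $\delta$ is at least the diameter of $\Theta$. Every threshold for which that theorem is true forces $\mfB_{K,\delta}$ to contain the interior of $\Theta$.
\end{theorem}

For smaller neighborhoods, stagnation thus remains a hypothesis. This is why we prove the generalization bound for all radii and not only above the threshold.

\subsection{Related Work and Comparison}

The argument of \cite{BFT}, which builds on \cite{Zhang}, is the shortest earlier route to \eqref{eq:IS} that we know. The PAC-Bayesian proof in \cite{NBS} is simpler, but it yields a margin bound that is polynomial in the width. Our Lemma \ref{lem:prop} is a mean square version of its perturbation lemma.

The closest methods are based on random compression. Arora et al.\ \cite{AGNZ} compress weights against a random ``helper string'' fixed in advance, and our Gaussian vectors play this role. Their framework compares the classification error of a compressed network with the margin loss of the original one, which is a different quantity from $R-R_n$. Daniely and Granot \cite{DG19} use unbiased, sample-independent sketches of the weights. They treat deep networks with smooth activations and, by combining several accuracies, two-layer networks with Lipschitz activations \cite{DG24}. Shamir \cite{Shamir} propagates mean squared compression errors through Lipschitz activations, as we do. His bound concerns Frobenius norms, has rate $n^{-1/4}$ up to logarithms, and has no reference matrices.

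The individual ingredients of our proof are known. Averaging random atoms is Maurey's method \cite{Pisier}. The sign identity in Lemma \ref{lem:sign} is standard in one-bit compressed sensing \cite{PV}. Lemma \ref{lem:finite} is a self-normalized inequality of the type found in \cite{BT,Delyon}. The telescoping sum is Dudley's chaining \cite{Dudley}, whose randomized forms appear in \cite{AB,ZTL}. Our contribution is to combine them through an encoding adapted to the $(2,1)$-norm, which removes the sample from the approximation step.

\subsection{Notation}

We write $a\vee b=\max\{a,b\}$ and $e_r$ for the standard basis vectors. The Euclidean, spectral and Frobenius norms are $\|\cdot\|_2$, $\|\cdot\|_s$ and $\|\cdot\|_F$. A matrix $\Delta$ with rows $\Delta_r$ has norm $\|\Delta\|_{2,1}=\sum_r\|\Delta_r\|_2$. This is the convention of \cite[Section I-A]{IS}; rows become columns in the transposed layout of the covering lemma used there. For tuples, $\|\mA\|_{L,2,1}=\sum_j\|A_j\|_{2,1}$ and $\|\mA\|_F^2=\sum_j\|A_j\|_F^2$. Diameters refer to $\|\cdot\|_{L,2,1}$. Finally, $P\psi=\Ep\,\psi(X,Y)$ and $P_n\psi=n^{-1}\sum_i\psi(X_i,Y_i)$.

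\section{Setting}

\subsection{Deep Neural Network}

For $A_j\in\R^{h_j\times h_{j-1}}$ with $h_L=1$, let
\begin{align*}
f(x;\mA)=A_L\,\sigma\big(A_{L-1}\cdots\sigma(A_1x)\cdots\big),\qquad x\in[0,1]^{h_0},
\end{align*}
and $\bar h=\max_{1\le j\le L}h_j$. The activation $\sigma$ is $1$-Lipschitz and acts coordinatewise. We take $\sigma(0)=0$, as \cite{IS} implicitly does in bounding the hidden layers. Section \ref{sec:add} removes this condition. The set $\Theta$ is compact.

\subsection{Supervised Learning Problem}

The loss $\ell(y,t)$ takes values in $[0,1]$ and is $\kappa$-Lipschitz in $t$ for some $\kappa>0$. The contraction step in \cite{IS} uses this property with $\kappa=1$. We may suppose that $\ell$ is defined for all $t\in\R$, since $\min\{1,\inf_{t'}(\ell(y,t')+\kappa|t-t'|)\}$ is an extension with the same properties. With
\begin{align*}
\varphi_\mA(x,y):=\ell(y,f(x;\mA)),
\end{align*}
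the risks are $R(\mA)=P\varphi_\mA$ and $R_n(\mA)=P_n\varphi_\mA$.

\subsection{Gaussian Stochastic Gradient Descent}

Starting from $\mA_0\in\Theta$, the iterate $\mA_{t+1}$ is a point of $\Theta$ that is nearest in Frobenius norm to
\begin{align}
\mA_t-\eta_t\nabla R_n(\mA_t)+\eta_t m^{-1/2}U_{t+1}.\label{eq:sgd}
\end{align}
Here $\eta_t>0$ and $m>0$ are given. Conditionally on the sample and the past, $U_{t+1}$ is centered Gaussian with a covariance $G(\mA_t)$ whose eigenvalues lie in $[c_G',c_G]\subset(0,\infty)$. The output is $\hat\mA=\mA_T$.

\section{Key Notion and Assumption}

In \cite{IS}, the sets $\mu_1,\dots,\mu_K$ are connected sets of local minima of $R$ in the interior of $\Theta$, selected by the following condition.

\begin{assumption}[Dimension of the Minima]\label{asmp:dim}
For $0<u\le1$, each of $\mu_1,\dots,\mu_K$ is covered by at most $c_\mu u^{-d}$ closed Frobenius balls of radius $u$.
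\end{assumption}

We write $\mu$ for the closure of $\mu_1\cup\dots\cup\mu_K$.

\begin{definition}[Neighborhood and Stagnation \cite{IS}]
For $\delta>0$, let
\begin{align*}
\mfB_{K,\delta}:=\Big\{\mA\in\Theta:\min_{\mM\in\mu}\|\mA-\mM\|_{L,2,1}\le\delta\Big\}.
\end{align*}
It is a \textit{$p$-stagnation set} if $\Pr(\mA_t\in\mfB_{K,\delta}\text{ for all }t\in[\bar t,T])\ge p$ for some $\bar t\le T$.
\end{definition}

Three further assumptions are made in \cite{IS}: local essential convexity, local smoothness and sub-Gaussian gradient noise. We need none of them.

\section{Main Result}

\subsection{Stagnation Probability}

Theorem~4 of \cite{IS} concerns learning rates $\eta_t\asymp t^{-\alpha}$ with $\alpha>0$, and radii $\delta$ above a threshold $C_{m,L,\bar h,D,G,\Theta}$. Under the three assumptions just named, and for large $n$ and $\bar t$, it asserts that $\mfB_{K,\delta}$ is a $p^*$-stagnation set with
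\begin{align}
p^*\ge1-\frac{\exp(-c_1\bar t^{\,2\alpha})}{c_2\vol(\mfB_{K,\delta})}-(T-\bar t)\exp(-c_3\delta^2\bar t),\label{eq:ISstag}
\end{align}
where $c_1,c_2,c_3>0$ do not depend on $n$, $\bar t$ or $T$.

\begin{theorem}[Stagnation Probability]\label{thm:stag}
\textup{(i)} If $\delta\ge\diam\Theta$, then $\mfB_{K,\delta}$ is a $1$-stagnation set for every $\bar t$. In particular, \eqref{eq:ISstag} holds.

\textup{(ii)} Suppose that $\sum_t\eta_t<\infty$ and that $\mfB_{K,\delta}$ omits an interior point of $\Theta$. Then there are $q>0$ and $t_0$ such that $\Pr(\mA_T\notin\mfB_{K,\delta})\ge q$ for all $n$ and all $T\ge t_0$.
\end{theorem}

Part (ii) shows that part (i) captures the content of \cite[Theorem 4]{IS}. Neither the threshold nor the assumptions of that theorem involve $\alpha$. Whenever they are met, we may therefore take $\alpha=2$ and $\bar t=T\to\infty$ in \eqref{eq:ISstag}. This contradicts (ii) unless $\mfB_{K,\delta}$ contains the interior of $\Theta$. The argument in \cite{IS} does not cover smaller neighborhoods because its one-step exit estimate uses $\delta$ in place of the distance from the iterate to the boundary of the neighborhood.

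\subsection{Generalization Gap Bound}

For a freely chosen $\rho>0$, put
\begin{align*}
S:=\sup_{\mA\in\mfB_{K,\delta}}\prod_{j=1}^L\|A_j\|_s,\qquad
S_\rho:=\sup_{\mA\in\mfB_{K,\delta}}\prod_{j=1}^L(\|A_j\|_s\vee\rho),\qquad
\Lambda:=\frac{\kappa\sqrt{h_0L}\,S_\rho}{\rho}.
\end{align*}
The number $\rho$ is the scale against which $\delta$ is measured. If all spectral norms on $\mfB_{K,\delta}$ are at least one, then $\rho=1$ gives $S_\rho=S$.

\begin{theorem}[Uniform Bound on the Generalization Gap]\label{thm:gen}
Let $\mu_1,\dots,\mu_K$ be any nonempty subsets of $\Theta$ satisfying Assumption \ref{asmp:dim}. Let $\delta,\rho>0$, $n\ge2$ and $\varepsilon\in(0,1)$. With probability at least $1-\varepsilon$, all $\mA\in\mfB_{K,\delta}$ satisfy
\begin{align*}
R(\mA)-R_n(\mA)\le\frac{2+19\,Q+62\,\Lambda\delta\sqrt{L\log(2\bar h+1)}\,\log n}{\sqrt n}+\sqrt{\frac{\log(1/\varepsilon)}{2n}},
\end{align*}
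where $Q^2:=\log(c_\mu K)+d\log(e+\Lambda)$.
\end{theorem}

Since $\Lambda\delta\sqrt L=(\kappa\sqrt{h_0}/\rho)\,S_\rho L\delta$, passing to \eqref{eq:IS} is a matter of choosing $\rho$. Two regimes of $\delta$ occur in \cite{IS}, and we cover both.
\begin{itemize}
\item[(a)] Every tuple within $\|\cdot\|_{L,2,1}$-distance $\delta$ of $\mu$ lies in $\Theta$. This is how the neighborhoods are introduced there.
\item[(b)] $\delta\ge\delta_\Theta$, where $\delta_\Theta\ge\diam\Theta$ depends only on $\Theta$ and is given in Section \ref{sec:rho}. This is the threshold condition in Theorems 4 and 6 there.
\end{itemize}

\begin{corollary}[Theorem 6 of \cite{IS}]\label{cor:IS}
Let $d\ge1$ and $n\ge2$, and assume \textup{(a)} or \textup{(b)}. If $\mfB_{K,\delta}$ is a $p^*$-stagnation set, then, with probability at least $p^*-\varepsilon$,
\begin{align*}
R(\hat\mA)-R_n(\hat\mA)\le C\,\frac{\sqrt{d(1+\log K)}+SL\delta\log^{1/2}(\bar h\vee2)\log n}{\sqrt n}+\sqrt{\frac{\log(1/\varepsilon)}{2n}}.
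\end{align*}
The constant $C$ depends only on $h_0$, $\kappa$ and the minima with their parameters $c_\mu,d$. In regime \textup{(b)} one may take $p^*=1$.
\end{corollary}

The constant is given in \eqref{eq:C}. It involves neither $D$ nor the hidden widths, except possibly when a point of $\mu$ has a zero weight matrix. We read $\log\bar h$ in \eqref{eq:IS} as $\log2$ for networks of width one. Our last term is at most that of \eqref{eq:IS} whenever $B\ge1/3$. Some such normalization is implicit in \eqref{eq:IS}, which fails for $B=1/10$; see Section \ref{sec:add}.

\subsection{Proof Outline}

Write $\mA=\mM+\Delta$ with $\mM\in\mu$. To reach accuracy $\tau$, we round $\mM$ to a net and replace each $\Delta_j$ by a normalized sum of order $(\Lambda\delta/\tau)^2$ matrices $\pm e_rg^\top$. The Gaussian vectors $g$ are common to all $\mA$, so each summand costs only a sign and a row index. The resulting matrices may have large spectral norms. This is harmless, because each is applied only to a vector that is independent of it. Summing over the accuracies $\tau=1/2,1/4,\dots$ down to $n^{-1/2}$ produces the factor $\log n$.

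\section{Conclusion}

The generalization bound of \cite{IS} follows from an encoding of single matrices that does not look at the data. The shape of the loss surface enters only through the size and location of the minima. It remains to find conditions under which SGD reaches a small neighborhood of the minima from an arbitrary starting point. By Theorem \ref{thm:stag}, the probability of ending there cannot tend to one for a fixed summable sequence of learning rates.

\section{Proof of Theorem \ref{thm:stag}}

\begin{proof}
(i) We have $\mfB_{K,\delta}=\Theta$, and all iterates lie in $\Theta$.

(ii) As $\mfB_{K,\delta}$ is closed, $\Theta\setminus\mfB_{K,\delta}$ contains a closed Frobenius ball with some center $\mA^\circ$ and radius $2r>0$. The loss and the activation are Lipschitz, and the inputs and parameters are bounded. Hence $\|\nabla R_n\|_F\le\Gamma$ on $\Theta$, where $\Gamma$ depends on neither $n$ nor the sample.

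Projection onto $\Theta$ at most doubles the length of a step. Given the past, the step from $\mA_t$ thus has expected length at most $2\eta_t(\Gamma+\sqrt{Dc_G/m})$. Choose $t_0\ge1$ so that these bounds sum to at most $r/2$ over $t\ge t_0$. By Markov's inequality, given the past up to time $t_0$, the remaining path has length at most $r$ with probability at least $1/2$.

At $t=t_0-1$, the point \eqref{eq:sgd} is conditionally Gaussian. Its mean lies in a fixed bounded set, and the eigenvalues of its covariance lie in a fixed compact subset of $(0,\infty)$. It therefore falls within distance $r$ of $\mA^\circ$ with probability at least $2q$, for some $q>0$ independent of $n$, and it is then not moved by the projection. With probability at least $q$, all iterates from time $t_0$ on lie within distance $2r$ of $\mA^\circ$.
\end{proof}

\section{Compression Bound}\label{sec:compression}

We first encode one matrix.

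\begin{lemma}[Sign Encoding]\label{lem:sign}
Let $\Delta\in\R^{h\times h'}$ with $\|\Delta\|_{2,1}\le\delta$, let $k\ge0$, and let $g_1,\dots,g_k$ be independent standard Gaussian vectors in $\R^{h'}$. There are random $v_1,\dots,v_k\in\{0,\pm e_1,\dots,\pm e_h\}$ such that
\begin{align}
\tilde\Delta:=\frac{\delta\sqrt{\pi/2}}{k+1}\sum_{i=1}^kv_ig_i^\top\label{eq:code}
\end{align}
satisfies, for every $z\in\R^{h'}$,
\begin{align*}
\Ep\|(\tilde\Delta-\Delta)z\|_2^2\le\frac{\pi\delta\|\Delta\|_{2,1}}{2(k+1)}\|z\|_2^2.
\end{align*}
\end{lemma}

\begin{proof}
Let $g$ be standard Gaussian. Independently of $g$, draw row $r$ with probability $\|\Delta_r\|_2/\delta$ and set $v=\sign(\langle\Delta_r,g\rangle)e_r$. With the remaining probability, set $v=0$. For a unit vector $a$, splitting $g$ into its components along and orthogonal to $a$ gives $\Ep[\sign(\langle a,g\rangle)g]=\sqrt{2/\pi}\,a$. Hence $\xi:=\delta\sqrt{\pi/2}\,vg^\top$ satisfies
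\begin{align*}
\Ep\xi=\Delta,\qquad\Ep\|\xi z\|_2^2=\tfrac\pi2\,\delta\|\Delta\|_{2,1}\|z\|_2^2=:V.
\end{align*}
Let the $(v_i,g_i)$ be independent copies of $(v,g)$. Then $\tilde\Delta z$ has total variance at most $kV/(k+1)^2$ and squared bias $\|\Delta z\|_2^2/(k+1)^2\le V/(k+1)^2$. Adding the two proves the claim.
\end{proof}

Error bounds that hold for every fixed $z$ can be composed.

\begin{lemma}[Error Propagation]\label{lem:prop}
Let $\|A_j\|_s\le b_j$, and let $\tilde A_1,\dots,\tilde A_L$ be independent random matrices with $(\Ep\|(\tilde A_j-A_j)z\|_2^2)^{1/2}\le w_j\|z\|_2$ for all $z$. Then, for every $x$,
\begin{align*}
\big(\Ep|f(x;\tilde\mA)-f(x;\mA)|^2\big)^{1/2}\le\|x\|_2\Big(\prod_{j=1}^L(b_j+w_j)-\prod_{j=1}^Lb_j\Big).
\end{align*}
\end{lemma}

\begin{proof}
Let $z_j$ and $\tilde z_j$ be the outputs of layer $j$ in the two networks, with $z_0=\tilde z_0=x$. Put $\epsilon_j=(\Ep\|\tilde z_j-z_j\|_2^2)^{1/2}$ and $\beta_j=\|x\|_2\,b_1\cdots b_j$, so that $\|z_j\|_2\le\beta_j$. In the identity
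\begin{align*}
\tilde A_j\tilde z_{j-1}-A_jz_{j-1}=A_j(\tilde z_{j-1}-z_{j-1})+(\tilde A_j-A_j)\tilde z_{j-1},
\end{align*}
the vector $\tilde z_{j-1}$ is independent of $\tilde A_j$. As $\sigma$ is $1$-Lipschitz, we get $\epsilon_j\le b_j\epsilon_{j-1}+w_j(\epsilon_{j-1}+\beta_{j-1})$, that is,
\begin{align*}
\epsilon_j+\beta_j\le(b_j+w_j)(\epsilon_{j-1}+\beta_{j-1}).
\end{align*}
Iterate from $\epsilon_0=0$.
\end{proof}

\begin{proposition}[Compression of $\mfB_{K,\delta}$]\label{prop:comp}
For every $\tau>0$, there is a random finite set $\mC_\tau\subset\R^D$, independent of the sample, with
\begin{align*}
\log|\mC_\tau|\le H(\tau):=\log(c_\mu K)+d\log\Big(1+\frac{4\Lambda}\tau\Big)+\frac{8\pi\Lambda^2\delta^2}{\tau^2}L\log(2\bar h+1)
\end{align*}
and the following property. For each $\mA\in\mfB_{K,\delta}$, there is a random $\tilde\mA\in\mC_\tau$, constructed without the sample, such that
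\begin{align*}
\Ep\,|\varphi_{\tilde\mA}(x,y)-\varphi_\mA(x,y)|^2\le\tau^2\qquad\text{for every }(x,y).
\end{align*}
\end{proposition}

\begin{proof}
Put $\gamma=\kappa\sqrt{h_0}S_\rho$. If $\tau\ge\gamma$, then $\mC_\tau=\{0\}$ suffices, because $\kappa|f(x;\mA)|\le\gamma$. Otherwise, set
\begin{align*}
u=\frac{\tau}{4\Lambda},\qquad k=\Big\lfloor\frac{\pi\delta^2}{2u^2}\Big\rfloor.
\end{align*}
Fix a Frobenius $u$-net of $\mu$ with at most $c_\mu K(1+1/u)^d$ points, and draw $k$ independent standard Gaussian vectors for each layer. Let $\mC_\tau$ consist of all tuples obtained from a net point by adding to each layer a matrix of the form \eqref{eq:code}. There are at most $(2\bar h+1)^{kL}$ choices of the vectors $v_i$, which gives the bound on $|\mC_\tau|$.

Write $A_j=M_j+\Delta_j$ with $\mM\in\mu$ and $\sum_j\|\Delta_j\|_{2,1}\le\delta$, and let $\mM'$ be a net point within distance $u$ of $\mM$. Apply Lemma \ref{lem:sign} independently in each layer and set $\tilde A_j=M_j'+\tilde\Delta_j$. Then Lemma \ref{lem:prop} applies with
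\begin{align*}
b_j=\|A_j\|_s\vee\rho,\qquad w_j=\|M_j'-M_j\|_F+u\sqrt{\|\Delta_j\|_{2,1}/\delta}.
\end{align*}
By the Cauchy--Schwarz inequality, $\sum_jw_j/b_j\le2u\sqrt L/\rho=\tau/(2\gamma)\le1/2$. The root mean squared error of the loss is therefore at most
\begin{align*}
\gamma\Big(\prod_{j=1}^L(1+w_j/b_j)-1\Big)\le\gamma\big(e^{\tau/(2\gamma)}-1\big)\le\tau,
\end{align*}
as required.
\end{proof}

\section{Proof of Generalization Bound (Theorem \ref{thm:gen})}

\subsection{Summing over Accuracies}\label{sec:chain}

\begin{lemma}[Finite Classes]\label{lem:finite}
For a fixed finite set $\Psi$ of bounded measurable functions and $\lambda>0$,
\begin{align*}
\Ep\max_{\psi\in\Psi}\Big\{(P-P_n)\psi-\frac\lambda2(P+P_n)\psi^2\Big\}\le\frac{\log|\Psi|}{\lambda n}.
\end{align*}
\end{lemma}

\begin{proof}
For all real $t$, we have $e^{t-t^2/2}\le(1-t+t^2/2)^{-1}\le1+t+t^2/2$, since the two quadratics are positive and their product is $1+t^4/4$. Taking $t=-\lambda\psi$ gives
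\begin{align*}
P\exp(-\lambda\psi-\lambda^2\psi^2/2)\le\exp(-\lambda P\psi+\lambda^2P\psi^2/2).
\end{align*}
By independence, the expression $W_\psi$ in braces satisfies $\Ep e^{\lambda nW_\psi}\le1$. Jensen's inequality yields $\exp(\lambda n\,\Ep\max_\psi W_\psi)\le\sum_\psi\Ep e^{\lambda nW_\psi}\le|\Psi|$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gen}]
Let $J=\lceil\frac12\log_2n\rceil\le\log_2n$ and $\tau_\nu=2^{-\nu}$. Draw $\mC_{\tau_1},\dots,\mC_{\tau_J}$, and write $\Ep'$ for expectation over the randomness of the encodings, with the sample held fixed.

Fix $\mA\in\mfB_{K,\delta}$. Let $\varphi_\nu$ be the loss function of its approximation in $\mC_{\tau_\nu}$, and let $\varphi_0=0$. Then $\Ep'(\varphi_\nu-\varphi_\mA)^2\le\tau_\nu^2$ pointwise for $0\le\nu\le J$. The increment $\psi_\nu=\varphi_\nu-\varphi_{\nu-1}$ thus satisfies $\Ep'\psi_\nu^2\le9\tau_\nu^2$ pointwise. It lies in the set $\Psi_\nu$ of all possible differences at these two accuracies. This set depends on neither $\mA$ nor the sample, and $\log|\Psi_\nu|\le2H(\tau_\nu)$.

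Let $W_\nu$ be the maximum in Lemma \ref{lem:finite} for $\Psi_\nu$ and $\lambda_\nu=\sqrt{2H(\tau_\nu)/n}\,/(3\tau_\nu)$. Apply $\Ep'(P-P_n)$ to the identity $\varphi_\mA=(\varphi_\mA-\varphi_J)+\sum_\nu\psi_\nu$ to get
\begin{align*}
R(\mA)-R_n(\mA)\le2\tau_J+\sum_{\nu=1}^J\big(\Ep'W_\nu+9\lambda_\nu\tau_\nu^2\big).
\end{align*}
The right side does not depend on $\mA$, so it also bounds $Z:=\sup_{\mA\in\mfB_{K,\delta}}(R(\mA)-R_n(\mA))$. Lemma \ref{lem:finite}, applied conditionally on the Gaussian vectors, gives
\begin{align*}
\sqrt n\,\Ep Z\le2+6\sqrt2\sum_{\nu=1}^J\tau_\nu\sqrt{H(\tau_\nu)}.
\end{align*}
Since $\log(1+2^{\nu+2}\Lambda)\le(\nu+3)\log(e+\Lambda)$, we have
\begin{align*}
\tau_\nu\sqrt{H(\tau_\nu)}\le2^{-\nu}\sqrt{\nu+3}\;Q+\Lambda\delta\sqrt{8\pi L\log(2\bar h+1)}.
\end{align*}
Moreover, $\sum_{\nu\ge1}2^{-\nu}\sqrt{\nu+3}\le\sqrt5$ by Jensen's inequality. As $6\sqrt{10}<19$ and $24\sqrt\pi/\log2<62$, it follows that $\Ep Z$ is at most the first term in the theorem.

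Finally, we use the bounded differences inequality \cite{McD}: a function of $n$ independent variables that changes by at most $1/n$ when one variable is altered exceeds its mean by more than $s$ with probability at most $e^{-2ns^2}$. This applies to $Z$ because $0\le\ell\le1$. Take $s=\sqrt{\log(1/\varepsilon)/(2n)}$.
\end{proof}

\subsection{Choice of $\rho$}\label{sec:rho}

\begin{proof}[Proof of Corollary \ref{cor:IS}]
With probability at least $p^*-\varepsilon$, both $\hat\mA\in\mfB_{K,\delta}$ and the event of Theorem \ref{thm:gen} occur. It remains to compare the two bounds. We apply the theorem with a radius $\delta'$ and a scale $\rho$ such that
\begin{align}
\mfB_{K,\delta'}=\mfB_{K,\delta},\qquad S_\rho\delta'\le eS\delta,\qquad\text{and either }\delta'\ge1\text{ or }\Lambda\le\Lambda_\mu,\label{eq:choice}
\end{align}
where $\Lambda_\mu\ge0$ depends only on $\mu$, $h_0$ and $\kappa$.

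In regime (a), take $\delta'=\delta$ and $\rho=\min_{\mM\in\mu}\min_j\|M_j\|_s$. The degenerate case $\rho=0$ is treated in Section \ref{sec:add}. Given $\mA\in\mfB_{K,\delta}$ and a nearest $\mM\in\mu$, replace each $A_j$ with $\|A_j\|_s<\rho$ by $M_j$. The new tuple is still in $\mfB_{K,\delta}$, and hence $S_\rho=S$. If $\delta<1$, then $\prod_j\|A_j\|_s\le e^{1/\rho}\prod_j\|M_j\|_s$. Thus \eqref{eq:choice} holds with
\begin{align*}
\Lambda_\mu=\kappa\sqrt{h_0L}\,\rho^{-1}e^{1/\rho}\max_{\mM\in\mu}\prod_j\|M_j\|_s.
\end{align*}

In regime (b), take $\delta'=1\vee\diam\Theta$, $\rho=1$ and $\Lambda_\mu=0$. Now $S$ and $S_1$ are suprema over $\Theta$, and $S>0$ because $\Theta$ has interior points. Then \eqref{eq:choice} holds for all $\delta\ge\delta_\Theta:=\delta'S_1/S$.

Given \eqref{eq:choice}, we claim that
\begin{align*}
d\log(e+\Lambda)\le\big(d+(\Lambda\delta')^2\big)\log(e+\Lambda_\mu+\sqrt d).
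\end{align*}
This is clear if $\Lambda\le\Lambda_\mu+\sqrt d$. Otherwise $\delta'\ge1$ and $\Lambda>\sqrt d$, and it holds because $t^{-2}\log(e+t)$ is decreasing. Insert this and $\Lambda\delta'\le e(\kappa\sqrt{h_0}/\rho)S\sqrt L\,\delta$ into Theorem \ref{thm:gen}. The corollary follows with
\begin{align}
C=C_0\Big(1+\frac{\kappa\sqrt{h_0}}\rho\Big)\log^{1/2}\big(c_\mu(e+\Lambda_\mu+\sqrt d)\big)\label{eq:C}
\end{align}
for a universal constant $C_0$. The last assertion is Theorem \ref{thm:stag}(i).
\end{proof}

\section{Additional Results}\label{sec:add}

This section deals with three boundary cases of the statement in \cite{IS}.

\subsection{Minima with a Zero Weight Matrix}

We complete regime (a) of Corollary \ref{cor:IS}. First let $\delta\ge L^2+L$, and put $\theta=L/(L+1)$. Write $\mA\in\mfB_{K,\delta}$ as $\mM+\Delta$ with $\mM\in\mu$ nearest. Let $A_j'$ have the largest spectral norm among $M_j\pm\theta\Delta_j$ and $M_j\pm e_1e_1^\top$. The second pair gives $\|A_j'\|_s\ge1$. The first gives $\|A_j'\|_s\ge\theta\|A_j\|_s$, since
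\begin{align*}
\theta A_j=\tfrac{1+\theta}2(M_j+\theta\Delta_j)-\tfrac{1-\theta}2(M_j-\theta\Delta_j).
\end{align*}
Also $\|\mA'-\mM\|_{L,2,1}\le\theta\delta+L\le\delta$. Hence $S\ge\theta^LS_1\ge S_1/e$, and \eqref{eq:choice} holds with $\delta'=\delta$, $\rho=1$ and $\Lambda_\mu=0$.

If $\delta<L^2+L$, then $\mfB_{K,\delta}$ lies in the Frobenius ball of radius $r=\max_{\mM\in\mu}\|\mM\|_F+L^2+L$ about the origin. By comparing volumes, it is covered by at most $(3r/u)^D$ balls of radius $u\le1$. Apply Theorem \ref{thm:gen} with this set as both the parameter space and the single set $\mu_1$, with $\rho=1$ and radius tending to zero. The first term of the bound is then at most $C/\sqrt n$, where $C$ depends only on $r,D,L,h_0,\kappa$. The first three of these are determined by $\mu$.

\subsection{Activations with $\sigma(0)\ne0$}

The condition $\sigma(0)=0$ was used only to obtain $\|z_j\|_2\le\sqrt{h_0}\,b_1\cdots b_j$. In general, $\|z_j\|_2\le b_j\|z_{j-1}\|_2+|\sigma(0)|\sqrt{\bar h}$ in the hidden layers. Since $b_j\ge\rho$ in Proposition \ref{prop:comp}, this gives $\|z_j\|_2\le\zeta\,b_1\cdots b_j$ for all $j$, where
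\begin{align*}
\zeta=\sqrt{h_0}+|\sigma(0)|\sqrt{\bar h}\sum_{j=1}^{L-1}\rho^{-j}.
\end{align*}
Taking $\beta_j=\zeta\,b_1\cdots b_j$ in Lemma \ref{lem:prop}, all results hold with $\zeta$ in place of $\sqrt{h_0}$. The constant then also depends on $\sigma(0)$ and the architecture.

\subsection{The Factor $B$}

Take $L=h_0=1$, $X=1$, $\Theta=[-B,B]$, $Y$ uniform on $\{0,1\}$, and $\ell(y,t)=(y^2+t^2)/2$ on $[-1,1]^2$. The only minimum is $\{0\}$, and $p^*=1$ for $\delta\ge B$. With probability $2^{-n}$ all labels vanish, and the gap then equals $1/4$ at every parameter. For $\varepsilon=2^{-n-1}$ and $n\to\infty$, the right side of \eqref{eq:IS} tends to $3B\sqrt{(\log2)/2}$, which is below $1/4$ when $B=1/10$. Thus $B$ in \eqref{eq:IS} must be bounded away from zero. Corollary \ref{cor:IS} does not involve $B$.

\begin{thebibliography}{99}

\bibitem{IS} M.~Imaizumi and J.~Schmidt-Hieber, ``On generalization bounds for deep networks based on loss surface implicit regularization,'' arXiv:2201.04545, 2022.

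\bibitem{BFT} P.~L. Bartlett, D.~J. Foster, and M.~Telgarsky, ``Spectrally-normalized margin bounds for neural networks,'' in \emph{Advances in Neural Information Processing Systems}, 2017.

\bibitem{Zhang} T.~Zhang, ``Covering number bounds of certain regularized linear function classes,'' \emph{J. Mach. Learn. Res.}, vol.~2, 2002.

\bibitem{NBS} B.~Neyshabur, S.~Bhojanapalli, and N.~Srebro, ``A PAC-Bayesian approach to spectrally-normalized margin bounds for neural networks,'' in \emph{Int. Conf. on Learning Representations}, 2018.

\bibitem{AGNZ} S.~Arora, R.~Ge, B.~Neyshabur, and Y.~Zhang, ``Stronger generalization bounds for deep nets via a compression approach,'' in \emph{Int. Conf. on Machine Learning}, 2018.

\bibitem{DG19} A.~Daniely and E.~Granot, ``Generalization bounds for neural networks via approximate description length,'' in \emph{Advances in Neural Information Processing Systems}, 2019.

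\bibitem{DG24} A.~Daniely and E.~Granot, ``On the sample complexity of two-layer networks: Lipschitz vs.\ element-wise Lipschitz activation,'' in \emph{Algorithmic Learning Theory}, 2024.

\bibitem{Shamir} O.~Shamir, ``A sample complexity bound for deep neural networks with Frobenius and operator norm constraints,'' arXiv:2612.08890, 2026.

\bibitem{Pisier} G.~Pisier, ``Remarques sur un r\'esultat non publi\'e de B.~Maurey,'' \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.

\bibitem{PV} Y.~Plan and R.~Vershynin, ``Robust 1-bit compressed sensing and sparse logistic regression: A convex programming approach,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, 2013.

\bibitem{BT} B.~Bercu and A.~Touati, ``Exponential inequalities for self-normalized martingales with applications,'' \emph{Ann. Appl. Probab.}, vol.~18, 2008.

\bibitem{Delyon} B.~Delyon, ``Exponential inequalities for sums of weakly dependent variables,'' \emph{Electron. J. Probab.}, vol.~14, 2009.

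\bibitem{Dudley} R.~M. Dudley, ``The sizes of compact subsets of Hilbert space and continuity of Gaussian processes,'' \emph{J. Funct. Anal.}, vol.~1, 1967.

\bibitem{AB} J.-Y. Audibert and O.~Bousquet, ``Combining PAC-Bayesian and generic chaining bounds,'' \emph{J. Mach. Learn. Res.}, vol.~8, 2007.

\bibitem{ZTL} R.~Zhou, C.~Tian, and T.~Liu, ``Stochastic chaining and strengthened information-theoretic generalization bounds,'' arXiv:2201.12192, 2022.

\bibitem{McD} C.~McDiarmid, ``On the method of bounded differences,'' in \emph{Surveys in Combinatorics}, Cambridge Univ. Press, 1989.

\end{thebibliography}

\end{document}
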